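# The Cost of Evaluating a Pseudocontractive Mapping Only on the Feasible Set

Claude

*Autonomous unpublished manuscript*

Let $C$ be a bounded, closed and convex subset of a real Hilbert space $H$, and let $L>1$. We ask how many values of an $L$-Lipschitzian pseudocontractive mapping $T:C\to H$ with a fixed point are needed to find $x\in C$ with $\|x-Tx\|\le\varepsilon$. A bound independent of $T$ exists for every $\varepsilon>0$ if and only if the thin slices of $C$ are uniformly precompact. In infinite dimensions, the optimal number has order $\varepsilon^{-1}\log(1/\varepsilon)$ for a ball and, in the worst case, order $\varepsilon^{1-q}$ for $q$-uniformly convex sets with $q>2$. For an infinite-dimensional cylinder and small $\varepsilon$, no finite number suffices. These three lower bounds cover randomized methods. They persist when $T$ is $L$-Lipschitzian and pseudocontractive on all of $H$, provided that it is evaluated only on $C$. For such mappings the scheme of Reich and Taiwo, which may leave $C$, needs only $O(\varepsilon^{-2})$ values.

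*Keywords:* Fixed point problem, Hilbert space, oracle complexity, pseudocontractive mapping, Tikhonov regularization, uniformly convex set.

*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 65Y20, 90C60.

## 1. Introduction

Let $H$ and $H_2$ be real Hilbert spaces, and let $C\subset H$ and $Q\subset H_2$ be nonempty, closed and convex. Suppose that $A:H\to H_2$ is bounded and linear, $T$ is $L$-Lipschitzian and pseudocontractive, and $S:H_2\to H_2$ is nonexpansive. The split feasibility and fixed point problem (SFFPP) asks for a point

$$x^*\in C\cap Fix(T)\quad\text{with}\quad Ax^*\in Q\cap Fix(S).\tag{1}$$

It contains the split feasibility problem of Censor and Elfving [4]. Chen et al. [5] solved it by an extragradient scheme with four projections in each iteration. Reich and Taiwo [17] lowered this number to two with the scheme

$$\begin{cases}u_n=P_C\big(x_n-\gamma_n(A^*(I-SP_Q)Ax_n+\tau_nx_n)\big),\\ y_n=(1-\beta_n)u_n+\beta_nTu_n,\\ x_{n+1}=(1-\alpha_n)u_n+\alpha_nTy_n.\end{cases}\tag{2}$$

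They proved that, for suitable parameters, it converges weakly whenever (1) has a solution.

The point $y_n$ is not projected. Unless $T(C)\subset C$, the scheme may therefore evaluate $T$ outside $C$, and its convergence theorem assumes that $T$ is defined on the whole space. Problem (1), however, involves only the restriction of $T$ to $C$. The first test mapping in [17] is given only on $C$, and the second is extended from $C$ by hand. This suggests the following question.

*Can a method do equally well if it evaluates $T$ only at points of $C$, when it is allowed as many projections as it likes?*

We call such methods *feasible*. The question is already of interest when $Q=H_2$ and $S=I$. If $C$ is bounded, then (2), with $\tau_n=0$ and constant weights, finds $x\in C$ with $\|x-Tx\|\le\varepsilon$ after $O(\varepsilon^{-2})$ evaluations, whatever the shape of $C$ (see Section 4).

The closest complexity results concern the monotone operator $I-T$. Without constraints, Diakonikolas [7] obtained a residual $\varepsilon$ from $O(\varepsilon^{-1}\log(1/\varepsilon))$ evaluations, and Yoon and Ryu [20] reached the optimal order $\varepsilon^{-1}$. Cai, Oikonomou and Zheng [2] attained the same order for the residual of the variational inequality on $C$. These results do not answer our question, because a solution of the variational inequality need not be a fixed point, even when fixed points exist. In fixed point theory this difficulty is usually excluded by an inwardness condition; see, for instance, [14]. We impose no such condition.

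It is also known that the domain of the data matters. Ryu et al. [18, Proposition 3] gave monotone Lipschitzian data with no monotone Lipschitzian extension. Drori [8] showed that a smooth convex function on a convex set need not extend with the same smoothness constant, and asked whether this affects the complexity of minimization.

We show that the answer to our question is negative in general, and that the loss is governed by the geometry of $C$. The geometric terms below are explained in Definition 2.3.

**Theorem 1.1.** *Let $L>1$ and let $C\subset H$ be bounded, closed and convex, with more than one point. Consider feasible methods which must find $x\in C$ with $\|x-Tx\|\le\varepsilon$ for every $L$-Lipschitzian pseudocontractive mapping $T:C\to H$ that has a fixed point.*

(i) *A number of evaluations independent of $T$ suffices for each $\varepsilon>0$ if and only if $C$ has uniformly precompact slices.*

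(ii) *If $C$ is $q$-uniformly convex, then, as $\varepsilon\to0$, it suffices to use $O(\varepsilon^{-1}\log(1/\varepsilon))$ evaluations for $q=2$, and $O(\varepsilon^{1-q})$ evaluations for $q>2$.*

(iii) *Let $\dim H=\infty$. The order $\varepsilon^{-1}\log(1/\varepsilon)$ is necessary for every $C$ with nonempty interior. For each $q>2$, the order $\varepsilon^{1-q}$ is necessary for some $q$-uniformly convex set. For a cylinder and small $\varepsilon$, no finite number suffices.*

*All the lower bounds also hold for randomized methods with success probability greater than $1/4$. Those in* (iii) *hold even for restrictions of $L$-Lipschitzian pseudocontractive mappings of $H$.*

Thus the unprojected evaluation in (2) does more than save a projection. On some sets, no feasible method can match it.

Our proofs use several known ideas. The upper bounds combine Korpelevich's method [11] with the recursive regularization of Allen-Zhu [1], which Chen and Luo [6] adapted to minimax problems. The observation that curvature of the feasible set helps when the operator stays away from zero goes back to Levitin and Polyak [12]; see also [10]. The lower bounds follow the approach of Nemirovsky and Yudin [15], with thresholded chains as in [3, 19] and locally smoothed maxima as in [9]. The new ingredient is a monotone coupling between the hidden directions and the depth below a supporting hyperplane of $C$.

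Section 2 fixes the model and collects auxiliary facts. Section 3 contains the algorithm and the proof of Theorem 1.1. We return to the SFFPP in Section 4, discuss examples in Section 5, and conclude in Section 6.

## 2. Preliminaries

From now on, $C$ is a bounded, closed and convex subset of $H$ with diameter $\Delta>0$. We write $t_+=\max\{t,0\}$ and denote the normal cone at $w\in C$ by

$$N_C(w)=\{\xi\in H:\langle\xi,x-w\rangle\le0\ \ \forall x\in C\}.$$

**Definition 2.1.** A mapping $F$ is *$\mu$-strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\mu\|x-y\|^2$ on its domain, and *monotone* if this holds with $\mu=0$. A mapping $T$ is *pseudocontractive* if $I-T$ is monotone. We denote by

(i) $\mathcal F(C)$ the class of monotone $1$-Lipschitzian mappings $F:C\to H$ with a zero in $C$;

(ii) $\mathcal F^*(C)$ the class of those members of $\mathcal F(C)$ which are restrictions of monotone $1$-Lipschitzian mappings of $H$.

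If $T$ is as in Theorem 1.1, then $(I-T)/(L+1)\in\mathcal F(C)$. Conversely, if $F\in\mathcal F(C)$, then $T=I-(L-1)F$ is as in Theorem 1.1. The same holds for mappings defined on $H$. These substitutions change $\varepsilon$ only by the factors $L\pm1$, so we work with $F$.

**Definition 2.2.** A *feasible method with $N$ evaluations* consists of arbitrary maps $\Phi_k:H^{k-1}\to C$, $1\le k\le N$. When applied to $F$, it generates

$$x_k=\Phi_k(Fx_1,\dots,Fx_{k-1}).$$

It *$\varepsilon$-solves* $F$ if $\min_k\|Fx_k\|\le\varepsilon$. A class is *$(N,\varepsilon)$-hard* if it contains a nonempty finite indexed family such that every feasible method with $N$ evaluations $\varepsilon$-solves at most one quarter of the members.

The maps $\Phi_k$ may depend on $C$ and $\varepsilon$ in any way. A randomized method is a random choice of such maps. By averaging, if a class is $(N,\varepsilon)$-hard, then every randomized feasible method with $N$ evaluations fails on some member with probability at least $3/4$.

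For a unit vector $\nu$ and $h>0$, define the *depth function* and the *slice of depth $h$* by

$$y_\nu(x)=\langle\nu,x\rangle-\min_{z\in C}\langle\nu,z\rangle,\qquad C(\nu,h)=\{x\in C:y_\nu(x)\le h\}.$$

A set is *$r$-separated* if its distinct points are at distance at least $r$ from each other.

**Definition 2.3.** The set $C$ is said to

(i) have *uniformly precompact slices* if for each $r>0$ there are $h>0$ and $K\in\mathbb N$ such that every $r$-separated subset of every slice of depth $h$ has at most $K$ points;

(ii) be *$q$-uniformly convex*, where $q\ge2$, if there is $\kappa>0$ such that

$$\langle\xi,w-x\rangle\ge\kappa\|\xi\|\,\|w-x\|^q\quad\forall w,x\in C,\ \xi\in N_C(w).\tag{3}$$

Decreasing $\kappa$ if necessary, we always assume that $\kappa\Delta^{q-1}\le1$. Compact sets satisfy (i). So do $q$-uniformly convex sets, because (3) places each slice of depth $h$ in a ball of radius $(h/\kappa)^{1/q}$.

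The first lemma is the standard estimate for the extragradient step [11]. We include the proof in order to fix the constants.

**Lemma 2.4.** *Let $G:C\to H$ be $2$-Lipschitzian and $\mu$-strongly monotone, where $0<\mu\le1$, and let $w$ be the unique point of $C$ with $-Gw\in N_C(w)$. For $x\in C$, put*

$$y=P_C(x-\tfrac14Gx),\qquad x^+=P_C(x-\tfrac14Gy).\tag{4}$$

*Then $\|x^+-w\|^2\le(1-\mu/4)\|x-w\|^2$.*

**Proof.** The point $w$ exists and is unique because $P_C(I-\frac\mu4G)$ is a strict contraction. The two projections in (4) give

$$\|x^+-w\|^2\le\|x-w\|^2-\|x-x^+\|^2+\tfrac12\langle Gy,w-x^+\rangle$$

and $\frac12\langle Gx,y-x^+\rangle\le2\langle x-y,y-x^+\rangle$. Moreover, $\langle Gy,w-y\rangle\le-\mu\|y-w\|^2$ and

$$\tfrac12\langle Gy-Gx,y-x^+\rangle\le\tfrac14\|x-y\|^2+\|y-x^+\|^2.$$

Combining these inequalities, we get

$$\|x^+-w\|^2\le\|x-w\|^2-\tfrac34\|x-y\|^2-\tfrac\mu2\|y-w\|^2\le(1-\tfrac\mu4)\|x-w\|^2.\qquad\square$$

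The next lemma is Milman's form of Dvoretzky's theorem.

**Lemma 2.5.** [13, Section 2] *Let $\dim H=\infty$ and let $f$ be a real Lipschitzian function on the unit sphere of $H$. For each $M\in\mathbb N$ and $\eta>0$, there is an $M$-dimensional subspace on whose unit sphere $\max f-\min f\le\eta$.*

**Lemma 2.6.** *Let $s$ and $y$ be affine functions on $H$ whose gradients $u$ and $\nu$ are unit vectors, and suppose that $y\ge0$ on $C$. Then*

$$B[s,y](x)=\min\{s(x)_+,y(x)\}\,u-(s(x)-y(x))_+\,\nu$$

*is monotone and $4$-Lipschitzian on $C$. It vanishes at each $x\in C$ with $s(x)\le0$.*

**Proof.** On the half-plane $y\ge0$, consider the continuous field $(s,y)\mapsto(\min\{s_+,y\},-(s-y)_+)$. It equals $(0,0)$ for $s\le0$, $(s,0)$ for $0\le s\le y$, and $(y,y-s)$ for $s\ge y$. Each of these linear maps is monotone and has norm at most $2$. Subdividing segments shows that the field is monotone and $2$-Lipschitzian.

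The mapping $B[s,y]$ is obtained by composing this field with $x\mapsto(s(x),y(x))$ and then applying the adjoint of the linear part of that map. This linear part has norm at most $\sqrt2$. □

**Lemma 2.7.** *Let $Z=(Z_\alpha)$ be a finite family of continuous affine functions on $H$. Let $\pi(x)$ be the Euclidean projection of $(Z_\alpha(x))$ onto the probability simplex, and put*

$$G[Z](x)=\sum_\alpha\pi_\alpha(x)\nabla Z_\alpha.$$

(i) *The mapping $G[Z]$ is monotone, is bounded by $\max_\alpha\|\nabla Z_\alpha\|$, and is Lipschitzian with constant $\sum_\alpha\|\nabla Z_\alpha\|^2$.*

(ii) *The value $G[Z](x)$ does not change if we delete functions satisfying $Z_\alpha(x)\le\max_\beta Z_\beta(x)-1$.*

**Proof.** Part (i) holds because the projection is monotone and nonexpansive, and $\pi(x)$ is a probability vector. For (ii), recall that $\pi_\alpha(x)=(Z_\alpha(x)-t)_+$, where $t$ is determined by $\sum_\alpha\pi_\alpha(x)=1$. Since $t\ge\max_\beta Z_\beta(x)-1$, the deleted functions have weight zero and do not affect $t$. □

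## 3. Main results

We begin with a feasible scheme in which Tikhonov terms are accumulated.

**Algorithm 3.1.** *Let $F\in\mathcal F(C)$, $z\in C$ and $\tau=2^{-J}$, where $J\ge1$ is an integer. Put $z_0=z$ and $G_0=F$. For $j=1,\dots,J$, compute*

$$\begin{cases}\tau_j=2^{j-1}\tau,\\ G_jx=G_{j-1}x+\tau_j(x-z_{j-1}),\\ z_j=\text{the result of }12/\tau_j\text{ steps (4) for }G_j,\text{ started at }z_{j-1}.\end{cases}$$

*Return $R(z,\tau):=z_J$ and evaluate $F$ at this point.*

The algorithm evaluates $F$ at no more than $1+\sum_j24/\tau_j\le48/\tau$ points, all of which lie in $C$.

**Lemma 3.2.** *Suppose that $p\in C$, $Fp=0$ and $\|z-p\|\le D$. Then there are $w\in C$ and $\xi\in N_C(w)$ such that*

$$\|R(z,\tau)-w\|\le\tau D\quad\text{and}\quad\|Fw+\xi\|\le3\tau D.$$

**Proof.** Since $\sum_j\tau_j<1$, each $G_j$ with $j\ge1$ is $2$-Lipschitzian and $\tau_j$-strongly monotone. Let $w_j\in C$ satisfy $-G_jw_j\in N_C(w_j)$, with $w_0=p$. The monotonicity of $G_{j-1}+N_C$ gives $\langle z_{j-1}-w_j,w_j-w_{j-1}\rangle\ge0$. Hence

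$$\|z_{j-1}-w_j\|^2+\|w_j-w_{j-1}\|^2\le\|z_{j-1}-w_{j-1}\|^2.\tag{5}$$

Since $\exp(-3/2)<1/4$, Lemma 2.4 yields $\|z_j-w_j\|\le\frac14\|z_{j-1}-w_j\|$. By (5) and induction, $\|z_j-w_j\|\le4^{-j}D$. Using (5) again, we find that

$$\|w_J-z_{j-1}\|\le\sum_{l=j}^J4^{1-l}D\le\tfrac43\,4^{1-j}D.$$

Take $w=w_J$ and $\xi=-G_Jw_J$. Then $\|z_J-w\|\le\tau^2D$ and

$$\|Fw+\xi\|\le\sum_{j=1}^J\tau_j\|w_J-z_{j-1}\|\le\tfrac83\tau D.\qquad\square$$

We next construct the operators used in the quantitative lower bounds. Assume that $0\in C$, and fix the following data:

- an integer $N\ge1$ and numbers $a,b>0$;
- a subspace $E$ with a given orthonormal basis of $M\ge2N$ elements, and a unit vector $\nu\perp E$;
- an affine function $y$ with gradient $\nu$ which is nonnegative on $C$;
- numbers $\theta_i\ge\theta>0$ and $\lambda_i\ge0$, $1\le i\le2N$, such that $\lambda_i=0$ for $i\le N$ and $\sum_i\lambda_i^2\le1$.

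For each tuple $v=(v_1,\dots,v_{2N})$ of distinct basis vectors, put $v_{2N+1}=0$ and define

$$\begin{aligned}\varphi_i(x)&=\big(\langle x,v_i\rangle-\theta_i-\lambda_iy(x)\big)_+,\\ F_vx&=P_Ex-bv_1+a\nu-\sum_{i=1}^{2N}\varphi_i(x)(v_{i+1}+\lambda_i\nu).\end{aligned}\tag{6}$$

We also put $U_v=\{x\in C:\langle x,v_i\rangle\le\theta\text{ for }N<i\le2N\}$.

The thresholds $\theta_i+\lambda_iy(x)$ are positive on $C$, so a feasible method has to discover the vectors $v_i$ one at a time. Outside $C$, the thresholds with $\lambda_i>0$ can be negative.

**Lemma 3.3.** (i) *Each $F_v$ is monotone and $3$-Lipschitzian on $H$.*

(ii) *Suppose that*

$$M\ge2N+8N^2\Delta^2/\theta^2,\tag{7}$$

*and let $\widetilde F_v:C\to H$ agree with $F_v$ on $U_v$. Given a feasible method with $N$ evaluations, for at least three quarters of the tuples $v$ all the values of $\widetilde F_v$ which it observes have norm at least $a$.*

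**Proof.** (i) For $x,x'\in H$, write

$$d=x-x',\quad d_i=\langle d,v_i\rangle,\quad t=\langle d,\nu\rangle,\quad\delta_i=\varphi_i(x)-\varphi_i(x').$$

The positive part is nondecreasing and $1$-Lipschitzian, so $\delta_i^2\le\delta_i(d_i-\lambda_it)$. Therefore

$$\begin{aligned}\langle F_vx-F_vx',d\rangle&=\|P_Ed\|^2-\sum_i\delta_i(d_{i+1}+\lambda_it)\\&\ge\sum_id_i^2+\sum_i\big(\delta_i^2-\delta_i(d_i+d_{i+1})\big)\\&\ge\sum_id_i^2-\tfrac14\sum_i(d_i+d_{i+1})^2\ge0.\end{aligned}$$

Furthermore, $(\sum_i\delta_i^2)^{1/2}\le\|P_Ed\|+|t|\le\sqrt2\|d\|$ and $\|\sum_i\delta_i(v_{i+1}+\lambda_i\nu)\|^2\le2\sum_i\delta_i^2$. This gives the Lipschitz constant $3$.

(ii) Choose $v$ uniformly at random. Consider a fictitious run of the method in which the answer to the $k$th query $\hat x_k$ is

$$P_E\hat x_k-bv_1+a\nu-\sum_{i<k}\varphi_i(\hat x_k)v_{i+1}.\tag{8}$$

This formula involves only $v_1,\dots,v_k$, so $\hat x_k$ is determined by $v_1,\dots,v_{k-1}$. Given these vectors, each $v_i$ with $k\le i\le2N$ is uniformly distributed over the remaining basis vectors. Since $\|\hat x_k\|\le\Delta$, at most $\Delta^2/\theta^2$ of them have inner product with $\hat x_k$ greater than $\theta$.

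There are at most $2N^2$ pairs $(k,i)$. By (7), with probability at least $3/4$ we therefore have

$$\langle\hat x_k,v_i\rangle\le\theta\quad\text{for all }1\le k\le N\text{ and }k\le i\le2N.$$

On this event, $\hat x_k\in U_v$ and $\varphi_i(\hat x_k)=0$ for $i\ge k$. Hence (8) equals $\widetilde F_v\hat x_k$, and by induction the fictitious run is the true run. The inner product of (8) with $\nu$ equals $a$. □

**Theorem 3.4.** *Let $C$ satisfy* (3) *and let $0<\varepsilon<\Delta$. There is a feasible method which $\varepsilon$-solves every $F\in\mathcal F(C)$ and for which the number of evaluations is at most*

$$\frac{144\cdot4^q}{\kappa}\times\begin{cases}\varepsilon^{-1}\lceil\log_2(\Delta/\varepsilon)\rceil&\text{if }q=2,\\(1-2^{2-q})^{-1}\varepsilon^{1-q}&\text{if }q>2.\end{cases}$$

**Proof.** Put $D_k=2^{-k}\Delta$ and take $x^0\in C$. As long as $D_k>\varepsilon$, let $t_k$ be the largest power of $1/2$ satisfying

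$$t_k\le\frac{\kappa\varepsilon D_k^{q-2}}{6\cdot4^{q-1}},$$

and compute $x^{k+1}=R(x^k,t_k)$. Stop if $\|Fx^{k+1}\|\le\varepsilon$. Since $\kappa\Delta^{q-1}\le1$, we have $t_kD_k\le\varepsilon/24$, and so $t_k<1/24$.

Let $p$ be a zero of $F$. We claim that $\|x^k-p\|\le D_k$ as long as the method has not stopped. This is clear for $k=0$. Assume it for $k$, suppose that $\|Fx^{k+1}\|>\varepsilon$, and take $w$ and $\xi$ from Lemma 3.2. Then

$$\|\xi\|\ge\|Fx^{k+1}\|-4t_kD_k>\varepsilon/2.$$

Using (3) and $\langle Fw,w-p\rangle\ge0$, we obtain

$$\tfrac12\kappa\varepsilon\|w-p\|^q\le\langle\xi,w-p\rangle\le\langle Fw+\xi,w-p\rangle\le3t_kD_k\|w-p\|.$$

Thus $\|w-p\|\le D_k/4$, and $\|x^{k+1}-p\|\le D_k/4+t_kD_k\le D_{k+1}$. This proves the claim.

If the method reaches an index with $D_k\le\varepsilon$, then $\|Fx^k\|\le\|x^k-p\|\le\varepsilon$. Hence it always succeeds. The number of evaluations is at most

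$$\sum_{D_k>\varepsilon}\frac{48}{t_k}\le\frac{144\cdot4^q}{\kappa\varepsilon}\sum_{D_k>\varepsilon}D_k^{2-q},$$

which gives both bounds. □

**Theorem 3.5.** *Suppose that a slice $C(\nu,h)$ contains a disc $c+\{s\in E_0:\|s\|\le D\}$, where $E_0$ is an infinite-dimensional subspace. Then $\mathcal F^*(C)$ is $(N,D/8)$-hard whenever $1\le N\le D/(10h)$.*

**Proof.** After a translation, $c=0$. The function $y(x)=\langle\nu,x\rangle+h$ is then nonnegative on $C$. Put

$$\theta_i=\theta=\frac h{\sqrt N},\qquad b=\frac D{\sqrt{2N}},\qquad\lambda_i=\frac1{\sqrt N}\quad(N<i\le2N),$$

and choose $E\subset E_0\cap\nu^\perp$ whose dimension $M$ satisfies (7). Define numbers

$$p_1=b,\qquad p_{i+1}=p_i-\theta-\lambda_ih\quad(1\le i\le2N).$$

Their total decrease is $3h\sqrt N\le3D/(10\sqrt N)$. Hence $2D/(5\sqrt N)\le p_i\le b$ for all $i$. Set

$$a=\sum_{i=1}^{2N}\lambda_ip_{i+1}\ge\tfrac25D.$$

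None of these numbers depends on $v$.

The point $p=\sum_{i=1}^{2N}p_iv_i$ has norm at most $D$, so it belongs to $C$. Since $y(p)=h$, we have $\varphi_i(p)=p_{i+1}$, and (6) gives $F_vp=0$. By Lemma 3.3(i), $F_v/3\in\mathcal F^*(C)$. Since $a/3>D/8$, the result follows from Lemma 3.3(ii). □

**Theorem 3.6.** *Let $\dim H=\infty$ and suppose that $C$ contains a ball of radius $r>0$. Then $\mathcal F^*(C)$ is $(N,\varepsilon)$-hard whenever*

$$1\le N\le\frac r{24\varepsilon}\log\frac r{144\varepsilon}.$$

**Proof.** We may assume that the ball is centered at $0$. Put $\mu=6\varepsilon/r$. The hypothesis on $N$ gives

$$g:=(1+2\mu)^{-2N}\ge\exp(-4\mu N)\ge24\mu.\tag{9}$$

Let $c_i=c_1(1+2\mu)^{1-i}$, where $c_1>0$ is chosen so that $\sum_{i=1}^{2N}c_i^2=1/2$. Put $\theta=\mu r\min\{c_{2N+1},1/N\}$ and take $M$ as in (7).

The support function $\sigma(u)=\max_{x\in C}\langle u,x\rangle$ is Lipschitzian. By Lemma 2.5, there are a subspace $E'$ of dimension $M+1$ and a number $\rho\ge r$ such that

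$$\rho\|u\|\le\sigma(u)\le(1+\mu)\rho\|u\|\quad\forall u\in E'.\tag{10}$$

In particular, the compact convex set $P_{E'}C$ contains the ball of $E'$ with center $0$ and radius $\rho$.

Write $E'=E\oplus\mathbb R\nu$, where $\nu\perp E$ is a unit vector. In (6), take $y(x)=\langle\nu,x\rangle+\Delta$ and

$$\lambda_i=0,\qquad\theta_i=\mu\rho c_{i+1},\qquad b=(1+\mu)\rho c_1,\qquad a=\mu\rho/\sqrt2.$$

Define a unit vector $u_v$ and a mapping $\widetilde F_v$ by

$$u_v=\sum_{i=1}^{2N}c_iv_i-\frac\nu{\sqrt2},\qquad\widetilde F_vx=F_vx+\big(\langle x,u_v\rangle-(1-\mu)\rho\big)_+u_v.$$

This mapping is monotone and $4$-Lipschitzian on $H$.

Choose $p\in C$ with $P_{E'}p=\rho u_v$. Then $\varphi_i(p)=(1+\mu)\rho c_{i+1}$. It follows that $F_vp=-\mu\rho u_v$ and $\widetilde F_vp=0$. Thus $\widetilde F_v/4\in\mathcal F^*(C)$.

It remains to check that $\widetilde F_v=F_v$ on $U_v$. Write $u_v=u'+u''$, where $u''=\sum_{i=N+1}^{2N}c_iv_i$. Then

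$$\|u''\|^2=\frac g{2(1+g)}\ge\frac g4,\qquad\text{so that}\qquad\|u'\|\le1-\frac g8.$$

For $x\in U_v$, inequalities (9) and (10) give

$$\langle x,u_v\rangle\le(1+\mu)\rho\Big(1-\frac g8\Big)+N\theta\le\rho\Big(1+2\mu-\frac g8\Big)\le(1-\mu)\rho,$$

as required. Since $a/4>\varepsilon$, Lemma 3.3(ii) completes the proof. □

**Theorem 3.7.** (i) *If $C$ has uniformly precompact slices, then for each $\varepsilon>0$ there are $N\in\mathbb N$ and a feasible method with $N$ evaluations which $\varepsilon$-solves every $F\in\mathcal F(C)$.*

(ii) *Otherwise, there is $\varepsilon>0$ such that $\mathcal F(C)$ is $(N,\varepsilon)$-hard for every $N$.*

**Proof.** (i) Take $h$ and $K$ from Definition 2.3(i) with $r=\varepsilon$, and choose $\tau=2^{-J}$, $J\ge1$, with $4\tau\Delta^2\le\varepsilon h$. Run Algorithm 3.1 from any $z\in C$ and let $g=F(R(z,\tau))$. If $\|g\|\le\varepsilon$, we are done.

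Otherwise, let $p$ be a zero of $F$, and take $w$ and $\xi$ from Lemma 3.2 with $D=\Delta$. For every $x\in C$,

$$\langle Fw,p-x\rangle\le\langle Fw,w-x\rangle\le\langle Fw+\xi,w-x\rangle\le3\tau\Delta^2.$$

Hence $\langle g,p-x\rangle\le4\tau\Delta^2\le\varepsilon h$, so $p$ lies in the known slice $C(g/\|g\|,h)$. Evaluate $F$ on a maximal $\varepsilon$-separated subset of this slice. It has at most $K$ points, and one of them is within distance $\varepsilon$ of $p$.

(ii) There is $r>0$ such that, for every $h>0$, slices of depth $h$ contain arbitrarily large $r$-separated sets. Fix $N$. We show that $\mathcal F(C)$ is $(N,r/25)$-hard.

*Step 1: the candidate zeros.* Choose integers $K$ and $m$ with $N2^{-K}\le1/8$ and $m\ge1024N\Delta^2/r^2$. Put

$$\Omega=\{-1,1\}^{N\times K}\times\{1,\dots,m\},\qquad M=|\Omega|,\qquad\eta=\frac1{8M}.$$

Thus $\omega\in\Omega$ consists of a sign matrix $(\omega_{ij})$ and a label. Let $h\in(0,r/16]$. Its value will be fixed in Step 2 in terms of $N$, $r$ and $\Delta$ alone.

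Cover $[r^2,\Delta^2]$ by finitely many intervals $[\rho^2,(1+\eta)\rho^2]$ with $\rho\ge r$. By the finite Ramsey theorem, some slice $C(\nu,h)$ contains $2M+1$ points $o$, $p_\omega$, $p'_\omega$ ($\omega\in\Omega$) whose squared mutual distances all lie in one of these intervals. Put

$$u_\omega=\frac{p_\omega-p'_\omega}{\|p_\omega-p'_\omega\|}.$$

Expressing inner products through squared distances, we find that, for $\omega\ne\omega'$,

$$|\langle u_\omega,u_{\omega'}\rangle|\le\eta,\qquad|\langle u_\omega,p_{\omega'}-o\rangle|\le\eta\rho,\qquad\langle u_\omega,p_\omega-o\rangle\ge\frac{(1-\eta)\rho}2\ge\frac{7r}{16}.\tag{11}$$

The Gram matrix of the vectors $u_\omega$ has norm at most $1+M\eta\le2$. Consequently,

$$\#\{\omega:\langle u_\omega,x-o\rangle>r/8\}\le128\Delta^2/r^2\quad\forall x\in C.\tag{12}$$

For $i\le N$ and $j\le K$, define

$$\ell_{ij}(x)=\frac4r\sum_{\omega'\in\Omega}\omega'_{ij}\langle u_{\omega'},x-o\rangle.$$

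Then $\|\nabla\ell_{ij}\|\le4M/r$. By (11), $\omega_{ij}\ell_{ij}(p_\omega)\ge4(\frac12-M\eta)=\frac32$ for every $\omega$.

*Step 2: the operators.* Put $y=y_\nu$, $\Lambda=1+\Delta+4M\Delta/r$ and $W_i=(2\Lambda)^{N+1-i}$. Let $Z^\omega$ be the family of affine functions

$$Z^\omega_{ij}(x)=W_i\big(1-\omega_{ij}\ell_{ij}(x)\big),\qquad Z^\omega_0(x)=-\frac{y(p_\omega)}h\langle u_\omega,x-p_\omega\rangle.$$

Since $0\le y(p_\omega)\le h$, the number of these functions and the norms of their gradients are bounded in terms of $N$, $r$ and $\Delta$. By Lemma 2.7(i), we can fix $h$ in advance so small that every $hG[Z^\omega]$ is $1$-Lipschitzian and bounded by $r/32$.

Set $a=r/4$ and

$$s_\omega(x)=\langle u_\omega,x-p_\omega\rangle+a+y(p_\omega),\qquad F_\omega=a\nu+hG[Z^\omega]+B[s_\omega,y].$$

By Lemmas 2.6 and 2.7, $F_\omega$ is monotone and $5$-Lipschitzian on $C$.

At $p_\omega$ we have $Z_0^\omega=0$ and $Z_{ij}^\omega\le-W_i/2\le-1$. Lemma 2.7(ii) therefore gives $hG[Z^\omega](p_\omega)=-y(p_\omega)u_\omega$. On the other hand, $B[s_\omega,y](p_\omega)=y(p_\omega)u_\omega-a\nu$. Hence $F_\omega p_\omega=0$ and $F_\omega/5\in\mathcal F(C)$.

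*Step 3: the zero stays hidden.* Fix a feasible method with $N$ evaluations and choose $\omega$ uniformly at random. Let $Z^{\omega,k}$ consist of the functions $Z^\omega_{ij}$ with $i\le k$. Consider the fictitious run in which the answer to the $k$th query $\hat x_k$ is

$$a\nu+hG[Z^{\omega,k}](\hat x_k).\tag{13}$$

The point $\hat x_k$ depends only on the first $k-1$ rows of the sign matrix. Hence, with probability at least $1-N2^{-K}\ge7/8$,

$$\text{for each }k\le N\text{ there is }j\text{ with }\omega_{kj}\ell_{kj}(\hat x_k)\le0.\tag{14}$$

The fictitious run does not depend on the label of $\omega$. Conditioning on the sign matrix and using (12) and the choice of $m$, we see that, with probability at least $7/8$,

$$\langle u_\omega,\hat x_k-o\rangle\le r/8\quad\text{for all }k\le N.\tag{15}$$

Suppose that (14) and (15) both hold. By (14), some $Z^\omega_{kj}(\hat x_k)$ is at least $W_k$. On $C$, the function $Z_0^\omega$ and all the functions in rows $i>k$ are at most $W_k/2\le W_k-1$. Thus $G[Z^\omega](\hat x_k)=G[Z^{\omega,k}](\hat x_k)$ by Lemma 2.7(ii). By (11) and (15),

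$$s_\omega(\hat x_k)\le\frac r8-\frac{7r}{16}+\frac r4+\frac r{16}=0,$$

so $B[s_\omega,y](\hat x_k)=0$.

It follows that (13) equals $F_\omega\hat x_k$, and the fictitious run is the true run. Every observed value has norm at least $r/4-r/32>r/5$. This happens with probability at least $3/4$, and division by $5$ completes the proof. □

We now apply these theorems to specific sets. Fix a unit vector $\nu$ and put

$$C_q=\{s+t\nu:s\perp\nu,\ \|s\|^q+|t|^q\le1\},\qquad C_\infty=\{s+t\nu:s\perp\nu,\ \|s\|\le1,\ |t|\le1\}.$$

Thus $C_2$ is the unit ball and $C_\infty$ is a cylinder.

**Corollary 3.8.** *Let $\dim H=\infty$ and $2\le q<\infty$. The set $C_q$ is $q$-uniformly convex. For both $\mathcal F(C_q)$ and $\mathcal F^*(C_q)$, the least number of evaluations with which a feasible method $\varepsilon$-solves the whole class has order $\varepsilon^{-1}\log(1/\varepsilon)$ if $q=2$, and order $\varepsilon^{1-q}$ if $q>2$, as $\varepsilon\to0$.*

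**Proof.** We use the inequality [16, Lemma 4]

$$\|s'\|^q\ge\|s\|^q+q\|s\|^{q-2}\langle s,s'-s\rangle+2^{2-q}\|s'-s\|^q.$$

For $f(s+t\nu)=\|s\|^q+|t|^q$, it gives

$$f(x)\ge f(w)+\langle\nabla f(w),x-w\rangle+2^{3-3q/2}\|x-w\|^q.$$

Nonzero normals of $C_q$ occur only where $f(w)=1$. They are positive multiples of $\nabla f(w)$, and $\|\nabla f(w)\|\le q$ there. Thus (3) holds, and Theorem 3.4 gives the upper bounds.

For $q=2$, the lower bound is Theorem 3.6. For $q>2$ and $0<D\le1$, the slice $C_q(\nu,D^q)$ contains the disc $\{s-(1-D^q)\nu:s\perp\nu,\ \|s\|\le D\}$. Taking $D=8\varepsilon$ in Theorem 3.5, we see that $\mathcal F^*(C_q)$ is $(N,\varepsilon)$-hard for $1\le N\le(8\varepsilon)^{1-q}/10$. □

**Corollary 3.9.** *If $\dim H=\infty$, then $\mathcal F^*(C_\infty)$ is $(N,1/8)$-hard for every $N$.*

**Proof.** Every slice $C_\infty(\nu,h)$ contains the base of the cylinder. Apply Theorem 3.5 with $D=1$ and $h=1/(10N)$. □

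In view of the substitutions following Definition 2.1, Theorem 1.1 now follows from Theorems 3.4, 3.6 and 3.7 and these two corollaries.

## 4. An application

### 4.1. The split feasibility and fixed point problem

The characterization in Theorem 3.7 carries over to the full problem (1). We measure the error of $x\in C$ by

$$\operatorname{err}(x)=\max\{\|x-Tx\|,\ \|Ax-P_QAx\|,\ \|Ax-SAx\|\}.$$

**Theorem 4.1.** *Fix $L>1$ and the bounded set $C$. Consider all solvable problems* (1) *in which $\|A\|\le1$, $S$ is nonexpansive, and $T:C\to H$ is $L$-Lipschitzian and pseudocontractive. The following statements are equivalent.*

(i) *For each $\varepsilon>0$ there is a method which finds $x\in C$ with $\operatorname{err}(x)\le\varepsilon$ for all these problems, uses a uniformly bounded number of evaluations of $T$, $A$, $A^*$, $P_Q$ and $S$, and evaluates $T$ only on $C$.*

(ii) *The set $C$ has uniformly precompact slices.*

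**Proof.** To see that (i) implies (ii), take $Q=H_2=H$ and $A=S=I$, and apply Theorem 3.7(ii).

Assume (ii), and let $p$ solve (1). The mapping $V=A^*(I-SP_Q)A$ is monotone and $2$-Lipschitzian, and $Vp=0$. Hence

$$F=(I-T+V)/(L+3)\in\mathcal F(C).$$

For any $\delta>0$, Theorem 3.7(i) finds $x\in C$ with $\|Fx\|\le\delta$ after a number of evaluations depending only on $C$ and $\delta$.

As in the proof of [17, Theorem 3.4], the inequality

$$\|SP_QAx-Ap\|^2\le\|Ax-Ap\|^2-\|Ax-P_QAx\|^2$$

implies that

$$\|Ax-SP_QAx\|^2+\|Ax-P_QAx\|^2\le2\langle Vx,x-p\rangle.$$

Since $I-T$ is monotone, the right-hand side is at most $\eta^2:=2(L+3)\delta\Delta$. Therefore

$$\|Ax-P_QAx\|\le\eta,\qquad\|Ax-SAx\|\le2\eta,\qquad\|x-Tx\|\le(L+3)\delta+\eta.$$

It remains to choose $\delta$ small enough. □

### 4.2. Comparison with the scheme of Reich and Taiwo

Let $T:H\to H$ be $L$-Lipschitzian and pseudocontractive, with a fixed point $p\in C$. In (2), take $Q=H_2$, $S=I$, $\tau_n=0$ and constant weights

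$$0<\alpha<\beta<\frac1{1+\sqrt{1+L^2}}.$$

Then $u_n=P_Cx_n$, and [17, Lemma 2.7] gives

$$\|x_{n+1}-p\|^2\le\|u_n-p\|^2-c\|u_n-Tu_n\|^2,\qquad c=\alpha(\beta-\alpha)(1-\beta L)^2.$$

Since $\|u_{n+1}-p\|\le\|x_{n+1}-p\|$, summation yields

$$\min_{n\le N}\|u_n-Tu_n\|\le\Delta/\sqrt{cN}.$$

Thus $O(\varepsilon^{-2})$ evaluations suffice, and the point found belongs to $C$.

Now let $\dim H=\infty$ and $L>1$. Corollaries 3.8 and 3.9 apply to this same class of mappings. On $C_q$ with $q>3$, every feasible method is slower than (2), in the worst case, by a factor of order at least $\varepsilon^{3-q}$. On the cylinder, feasible methods have no uniform bound once $\varepsilon\le(L-1)/8$.

## 5. Examples

**Example 5.1.** Let $C=\{x\in\ell^2:\sum_ix_i^2/a_i^2\le1\}$, where $0<a_i\le1$. If $a_i\to0$, then $C$ is compact. If $\inf_ia_i>0$, then $C$ is $2$-uniformly convex.

In all other cases, $C$ is not compact and $\inf_ia_i=0$. It then coincides with its slices $C(e_i,2a_i)$, whose depths can be arbitrarily small. By Theorem 3.7, a uniform bound exists for every $\varepsilon$ exactly when $a_i\to0$ or $\inf_ia_i>0$.

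**Example 5.2.** In finite dimensions a uniform bound always exists, but it can be exponential in the dimension. Let $C=[0,1]^d\times[0,1]$, with points $(x,y)$, and let $\nu$ be the last coordinate vector. Put $a=1/(2\sqrt d)$. For $p\in\{0,1\}^d$, the function

$$s_p(x,y)=a-\|x-p\|_1/\sqrt d$$

agrees on $C$ with an affine function whose gradient is a unit vector. By Lemma 2.6, the mapping $F_p=\frac14(a\nu+B[s_p,y])$ belongs to $\mathcal F(C)$, with zero $(p,0)$.

This mapping equals $a\nu/4$ unless $\|x-p\|_1<1/2$, and these $2^d$ exceptional regions are disjoint. Hence a deterministic feasible method needs at least $2^d$ evaluations when $\varepsilon<1/(8\sqrt d)$.

**Example 5.3.** Two familiar classes behave better on every bounded set $C$.

If $T(C)\subset C$ and $F=(I-T)/(L+1)$, then $\langle Fw,\xi\rangle\ge0$ for all $\xi\in N_C(w)$. Thus $\|Fw\|\le\|Fw+\xi\|$, and Lemma 3.2 shows that $O(\varepsilon^{-1})$ evaluations suffice. This covers the mapping in [17, Example 5.1].

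If $T:C\to H$ is nonexpansive with fixed point $p$, then the feasible iteration $x_{n+1}=P_C(\frac12x_n+\frac12Tx_n)$ satisfies

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac14\|x_n-Tx_n\|^2.$$

It therefore needs $O(\varepsilon^{-2})$ evaluations. In particular, the assumption $L>1$ in Theorem 1.1 cannot be dropped.

## 6. Conclusions

For $L>1$, we have characterized the bounded, closed and convex sets on which approximate fixed points of non-self $L$-Lipschitzian pseudocontractive mappings can be found from a uniformly bounded number of feasible evaluations, given that a fixed point exists. In infinite dimensions, we have also determined the optimal order of this number for the ball and for the sets $C_q$. The bounds show that the evaluations outside $C$ in the scheme of Reich and Taiwo cannot, in general, be replaced by evaluations inside $C$.

Two questions remain open. The operators in Theorem 3.7(ii) are only shown to be monotone on $C$, and we do not know whether the same characterization holds for $\mathcal F^*(C)$. We also do not know whether evaluations outside the ball can remove the logarithm when the point returned must still lie in the ball.

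## References

[1] Z. Allen-Zhu: *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, Adv. Neural Inf. Process. Syst. 31 (2018).

[2] Y. Cai, A. Oikonomou, W. Zheng: *Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion*, Proc. 41st Int. Conf. Machine Learning (2024).

[3] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford: *Lower bounds for finding stationary points I*, Math. Program. 184 (2020) 71–120.

[4] Y. Censor, T. Elfving: *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms 8/2 (1994) 221–239.

[5] J. Z. Chen, L. C. Ceng, Y. Q. Qiu, Z. R. Kong: *Extra-gradient methods for solving split feasibility and fixed point problems*, Fixed Point Theory Appl. (2015), art. no. 192.

[6] L. Chen, L. Luo: *Near-optimal algorithms for making the gradient small in stochastic minimax optimization*, J. Mach. Learn. Res. 25 (2024).

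[7] J. Diakonikolas: *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, Proc. 33rd Conf. Learning Theory (2020).

[8] Y. Drori: *On the properties of convex functions over open sets*, arXiv:1812.02419 (2018).

[9] C. Guzmán, A. Nemirovski: *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity 31/1 (2015) 1–14.

[10] T. Kerdreux, A. d'Aspremont, S. Pokutta: *Projection-free optimization on uniformly convex sets*, Proc. 24th Int. Conf. Artificial Intelligence and Statistics (2021).

[11] G. M. Korpelevich: *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody 12/4 (1976) 747–756.

[12] E. S. Levitin, B. T. Polyak: *Constrained minimization methods*, USSR Comput. Math. Math. Phys. 6/5 (1966) 1–50.

[13] V. D. Milman, G. Schechtman: *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Mathematics 1200, Springer, Berlin (1986).

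[14] C. H. Morales, J. S. Jung: *Convergence of paths for pseudo-contractive mappings in Banach spaces*, Proc. Amer. Math. Soc. 128/11 (2000) 3411–3419.

[15] A. S. Nemirovsky, D. B. Yudin: *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983).

[16] Yu. Nesterov: *Accelerating the cubic regularization of Newton's method on convex problems*, Math. Program. 112/1 (2008) 159–181.

[17] S. Reich, A. Taiwo: *A one-step Tikhonov regularization iterative scheme for solving split feasibility and fixed point problems*, Minimax Theory Appl. 9/2 (2024) 389–405.

[18] E. K. Ryu, A. B. Taylor, C. Bergeling, P. Giselsson: *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*, SIAM J. Optim. 30/3 (2020) 2251–2271.

[19] B. Woodworth, N. Srebro: *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst. 29 (2016).

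[20] T. Yoon, E. K. Ryu: *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, Proc. 38th Int. Conf. Machine Learning (2021).
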